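\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Two scalar gains determine the real-mode stability of bumps in an astrocyte--neural field}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synaptic depletion can set a bump of neural activity in motion. Palmer, Cihak, Avitabile and Kilpatrick found that astrocytic diffusion and replenishment prevent this in a ring model with cosine coupling and a Heaviside firing rate. They constructed an Evans function and located its zeros numerically. We give a shorter derivation of that function and prove the stabilization without computing its zeros. As in their analysis, stability means that the piecewise-linear spectral problem has no positive real eigenvalue. A bump is unstable when an explicit drift number exceeds one. Otherwise it is stable, provided it satisfies an explicit width condition, which cannot be omitted. For every depletion rate, every firing threshold in $(0,1)$ and every positive diffusion coefficient, sufficiently fast replenishment produces a stable bump.

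\medskip\noindent\textbf{Relevance to Life Sciences.} The drift number is a sum of two terms. One measures the pull of undepleted synapses at the front of a moving bump. The other measures the gradient of astrocytic resource that the motion creates. Diffusion reduces only the second term, which explains why transport cannot make up for slow recycling in this model.

\medskip\noindent\textbf{Mathematical Content.} With synaptic output as an unknown, the direction in which an edge moves enters the spectral problem through a single factor. The remaining equations commute with reflection, so they reduce to an even gain and an odd gain. One formula then gives the Evans function for all four sign patterns and for zero and infinite diffusion. The stability criterion follows from an elementary bound on each gain.
\end{abstract}

\section{Introduction}

A neural population can store a continuous variable, such as an angle, in the position of a localized bump of activity~\cite{Compte}. The stored value is useful only while the bump stays in place. It is therefore natural to ask which physiological processes make bumps drift and which hold them still.

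Neural fields with a step firing rate make this question tractable. Amari~\cite{Amari} reduced the stability of a bump to the motion of its edges, and Coombes and Owen~\cite{CO} developed Evans functions for such fields. Synaptic depression can make bumps travel~\cite{York}. It also makes the linearization depend on whether each edge advances or retreats. Kilpatrick and Bressloff~\cite{KB,BK} treated this dependence by studying real modes with a fixed sign at each edge; see also~\cite{CK}.

Astrocytes supply synapses with resources and carry those resources through tissue. Such transport was shown to stabilize a learning network in~\cite{Virkar}. Palmer, Cihak, Avitabile and Kilpatrick~\cite{PCAK} built it into a neural field. Their main result is not stated as a numbered theorem, and has three parts. The model has explicit stationary bumps. The real eigenvalues of these bumps are zeros of an Evans function for each of four sign patterns, with separate versions for zero and infinite diffusion. Finally, strong enough diffusion and replenishment stabilize the bumps. For each sign pattern their construction matches two boundary value problems across three intervals and assembles three matrices. For positive diffusion, their conclusions about stability rest on numerical computation.

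Here we prove all three parts by a shorter route. We place the sign dependence in one scalar factor \emph{before} solving the diffusion equation. That equation then needs one matching condition for each parity, the same for every sign pattern, and two inequalities replace the search for zeros. We obtain the drift boundary in closed form and show that it is the exact stability boundary under a width condition. The zero-diffusion criterion of~\cite{PCAK} also needs a restriction of this kind, as an example will show.

The model, the bump profiles and the spectral problem are those of~\cite{PCAK}, but none of its conclusions is assumed. Our output variable is a relative of the auxiliary fields in~\cite{KB,BK,CK}. Splitting into even and odd modes is standard for bumps with linear adaptation~\cite{EFK}, and bounding a loop gain is a familiar idea from control theory~\cite{Zames}. Appendix~\ref{app} matches our formulas with those of~\cite{PCAK}.

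\section{Astrocyte-Neural Field Model}

On the ring $x\in[-\pi,\pi]$, let $u$ be the neural activity, $q$ the synaptic resource and $a$ the astrocytic resource. In terms of the \emph{synaptic output} $p=qH(u-\theta)$, where $H$ is the Heaviside function, the model analyzed in~\cite{PCAK} is
\begin{equation}\label{model}
u_t=-u+\int_{-\pi}^{\pi}\cos(x-y)\,p(y,t)\,dy,\qquad
q_t=\gamma a(1-q)-\beta p,\qquad
(q+a)_t=Da_{xx}.
\end{equation}
The threshold $\theta$, depletion rate $\beta$ and replenishment rate $\gamma$ are positive. The spatial mean of $q+a$ is conserved and equals $1$. We take $0<D<\infty$ until Section~\ref{limits}.

\section{Construction of stationary bump solutions}\label{exist}

A bump is a stationary solution $(U,Q,A)$ with $Q,A\ge0$ whose active set $\{U>\theta\}$ is an arc. We center the arc and call it $I=(-\Delta,\Delta)$. The last equation in \eqref{model} makes $A$ a constant $A_0$. This constant is positive, since otherwise $p=0$ and $U=0$. Put $k=\gamma A_0$. The second equation gives $Q=1$ off $I$ and $Q=c:=k/(k+\beta)$ on $I$. Conservation and the first equation then give
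\[
A_0=\frac{\Delta}{\pi}(1-c),\qquad U(x)=2c\sin\Delta\cos x .
\]
Bumps therefore correspond exactly to solutions $c\in(0,1)$, $\Delta\in(0,\pi/2)$ of
\begin{equation}\label{bump}
g(1-c)^2=\beta c,\qquad c\sin2\Delta=\theta,\qquad\text{where } g:=\frac{\gamma\Delta}{\pi}.
\end{equation}
The first equation has the single root $c=1-2/(1+\sqrt{1+4g/\beta})$ in $(0,1)$, and this root increases with $\Delta$. Write the second equation as $\Theta(\Delta)=\theta$. Logarithmic differentiation gives
\begin{equation}\label{slope}
\frac{\Theta'}{\Theta}=\frac{1-c}{(1+c)\Delta}+\cot\Delta-\tan\Delta,
\end{equation}
which decreases strictly from $+\infty$ to $-\infty$. Thus $\Theta$ rises from $0$ to a single maximum $\theta_*$ and falls back to $0$. For $\theta<\theta_*$ there are exactly two bumps, a \emph{narrow} one with $\Theta'>0$ and a \emph{wide} one with $\Theta'<0$. There is one bump for $\theta=\theta_*$ and none for $\theta>\theta_*$.

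We will use the abbreviations
\[
r:=k+\beta=\frac kc,\qquad d:=\frac{1-c}{c}=\frac\beta k=\frac rg .
\]

\section{Stability of stationary bumps}

\subsection{Linearization in terms of synaptic output}

Perturb $(u,q,a,p)$ by $\epsilon e^{\lambda t}(\psi,\varphi,\eta,\rho)$ with $\lambda$ real. To first order, the edge at $s\Delta$, $s=\pm$, moves outward by $\epsilon e^{\lambda t}\xi_s$, where
\begin{equation}\label{xi}
\xi_s=\frac{\psi(s\Delta)}{|U'(\Delta)|}=\frac{\psi(s\Delta)}{2c\sin^2\Delta}.
\end{equation}
A sign pattern $\sigma=(\sigma_+,\sigma_-)$ records whether each edge advances ($\sigma_s=1$) or retreats ($\sigma_s=-1$). An advancing edge sweeps over synapses with stationary resource $Q_s=1$, and a retreating edge over synapses with $Q_s=c$. Let $\chi^\sigma$ be the indicator of $I$ together with its advancing endpoints. The linearized equations are
\begin{align}
(\lambda+1)\psi(x)&=\int\cos(x-y)\,\rho(dy),\label{La}\\
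(\lambda+k)\varphi&=\gamma(1-c)\one_I\eta-\beta\rho,\label{Lb}\\
\lambda(\varphi+\eta)&=D\eta'',\qquad \int(\varphi+\eta)=0,\label{Lc}\\
\rho&=\chi^\sigma\varphi+\sum_{s=\pm}Q_s\xi_s\,\delta_{s\Delta}.\label{Ld}
\end{align}
Here $\psi,\eta$ are continuous functions and $\varphi,\rho$ are finite signed measures on the ring. The first three equations come from \eqref{model}. The two terms in \eqref{Ld} come from the two terms in
\[
p-Q\one_I=(q-Q)H(u-\theta)+Q\,[H(u-\theta)-\one_I].
\]
Only \eqref{Ld} depends on $\sigma$.

Eliminating $\rho$ gives the spectral problem of~\cite{PCAK}, and all our stability statements refer to this problem. A real $\lambda$ is an \emph{eigenvalue} if, for some $\sigma$, the system \eqref{xi}--\eqref{Ld} has a nonzero solution with $\sigma_s\xi_s\ge0$ at both edges. We call the bump \emph{stable} if it has no positive eigenvalue, and \emph{unstable} otherwise.

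\subsection{Even and odd resource responses}

Let $\lambda\notin\{0,-1,-k,-r\}$. Equations \eqref{Lb} and \eqref{Ld} are algebraic. Outside $\bar I$ they give $\varphi=\rho=0$. Inside $I$ they give
\[
\varphi=\rho=b\eta,\qquad b:=\frac{\gamma(1-c)}{\lambda+r}.
\]
At the edge $s\Delta$ the point masses satisfy $\varphi_s=-\beta\rho_s/(\lambda+k)$. Moreover $\rho_s=\varphi_s+\xi_s$ if the edge advances and $\rho_s=c\xi_s$ if it retreats. Hence
\begin{equation}\label{M}
\rho_s=cM_s\xi_s,\qquad
M_s=\begin{cases}M,&\sigma_s=1,\\ 1,&\sigma_s=-1,\end{cases}
\qquad M:=\frac{\lambda+k}{c(\lambda+r)} .
\end{equation}
With $\omega^2=\lambda/D$, equation \eqref{Lc} becomes
\[
L\eta:=-\omega^{-2}\eta''+(1+b\one_I)\eta=\frac{\beta}{\lambda+k}\,(\rho_+\delta_\Delta+\rho_-\delta_{-\Delta}).
\]
Call $\lambda$ \emph{regular} if $L$ is invertible. Every $\lambda>0$ is regular, because $L$ is then positive definite. For regular $\lambda$,
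\begin{equation}\label{split}
\eta=\frac{\beta}{2(\lambda+k)}\big[(\rho_++\rho_-)\eta_e+(\rho_+-\rho_-)\eta_o\big],
\end{equation}
where $L\eta_e=\delta_\Delta+\delta_{-\Delta}$ and $L\eta_o=\delta_\Delta-\delta_{-\Delta}$.

Since $L$ commutes with reflection, $\eta_e$ is even and $\eta_o$ is odd. Put $\nu^2=(1+b)\omega^2$ and $\ell=\pi-\Delta$. Then $\eta_e$ is a multiple of $\cosh\nu x$ on $[0,\Delta]$ and of $\cosh\omega(\pi-x)$ on $[\Delta,\pi]$. The same holds for $\eta_o$ with $\sinh$ in place of $\cosh$. Each derivative jumps by $-\omega^2$ at $\Delta$, so
\begin{equation}\label{eta}
\eta_e(\Delta)=\frac{\omega^2}{\nu\tanh\nu\Delta+\omega\tanh\omega\ell},\qquad
\eta_o(\Delta)=\frac{\omega^2}{\nu\coth\nu\Delta+\omega\coth\omega\ell}.
\end{equation}
The cosine kernel sees these responses only through
\begin{align*}
T_e&:=b\int_0^\Delta\eta_e\cos x\,dx=\frac{b\,\eta_e(\Delta)}{1+\nu^2}\big(\sin\Delta+\nu\tanh(\nu\Delta)\cos\Delta\big),\\
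T_o&:=b\int_0^\Delta\eta_o\sin x\,dx=\frac{b\,\eta_o(\Delta)}{1+\nu^2}\big(\nu\coth(\nu\Delta)\sin\Delta-\cos\Delta\big).
\end{align*}
For negative regular $\lambda$, the numbers $\omega$ and $\nu$ may be imaginary, and removable singularities are filled in by continuity.

At $\lambda=0$, equation \eqref{Lc} makes $\eta$ a constant, whose value is fixed by conservation. So \eqref{split} still holds, with
\begin{equation}\label{flat}
\eta_e=\frac1{\pi+b\Delta},\qquad \eta_o=0 .
\end{equation}
These are the limits of the responses above as $\omega\to0$. We count $\lambda=0$ as regular too.

\subsection{Construction of the Evans function}

We now have $\rho=b\one_I\eta+\rho_+\delta_\Delta+\rho_-\delta_{-\Delta}$, and \eqref{split} gives
\begin{align*}
\int\cos y\,\rho(dy)&=(\rho_++\rho_-)\Big(\cos\Delta+\frac{\beta T_e}{\lambda+k}\Big),\\
\int\sin y\,\rho(dy)&=(\rho_+-\rho_-)\Big(\sin\Delta+\frac{\beta T_o}{\lambda+k}\Big).
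\end{align*}
Thus $(\xi_+,\xi_-)$ determines $\rho$, $\eta$, $\varphi$ and, through \eqref{La}, $\psi$. Only the two conditions \eqref{xi} remain. Their sum and difference are
\begin{equation}\label{edge}
\xi_++\xi_-=X\,(M_+\xi_++M_-\xi_-),\qquad
\xi_+-\xi_-=Y\,(M_+\xi_+-M_-\xi_-),
\end{equation}
with the \emph{even and odd gains}
\begin{equation}\label{gains}
X=\frac{\cot^2\Delta}{1+\lambda}\Big(1+\frac{\beta T_e}{(\lambda+k)\cos\Delta}\Big),\qquad
Y=\frac1{1+\lambda}\Big(1+\frac{\beta T_o}{(\lambda+k)\sin\Delta}\Big).
\end{equation}
For regular $\lambda$, the system \eqref{xi}--\eqref{Ld} therefore has a nonzero solution exactly at the zeros of the Evans function
\begin{equation}\label{evans}
\E_\sigma(\lambda)=1-\tfrac12(M_++M_-)(X+Y)+M_+M_-XY .
\end{equation}
This is $(1-X)(1-Y)$ for contractions and $(1-MX)(1-MY)$ for expansions. For a shift in either direction, put $N=(1+M)/2$ to get
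\begin{align}
\E_{\rm sh}&=(1-NX)(1-NY)-(N-1)^2XY\label{sh1}\\
&=(1-X)(1-NY)-(N-1)X(1-Y).\label{sh2}
\end{align}

At $\lambda=0$ we have $M=Y=1$, so $\xi_+=-\xi_-$ solves \eqref{edge}. This is the translation mode. Also $b(0)=\pi c/\Delta$, so \eqref{flat} and \eqref{slope} give
\begin{equation}\label{X0}
X(0)=\cot^2\Delta+\frac{(1-c)\cot\Delta}{(1+c)\Delta}=1+\frac{\Theta'}{\Theta}\cot\Delta .
\end{equation}

\subsection{Stability boundary}\label{boundary}

\paragraph{Bounds on the gains.} Let $\lambda\ge0$. Then $0<b\le\pi c/\Delta$, $\beta/(\lambda+k)\le d$ and $1\le N\le M<1/c$. The even response is positive, and integrating its equation gives $\int_0^\pi(1+b\one_I)\eta_e\,dx=1$. Hence $0<T_e\le b/(1+b)\le\pi c/(\Delta+\pi c)$, and
\begin{equation}\label{BX}
0<(1+\lambda)X\le\kappa:=\cot^2\Delta+\frac{\pi(1-c)\cos\Delta}{(\Delta+\pi c)\sin^2\Delta}.
\end{equation}
For the odd response, use $t\coth t\ge1$ in \eqref{eta} and the convexity of $\sinh$ on $[0,\infty)$. This gives $0\le\eta_o(x)\le\lambda\ell x/(\pi D)$ on $[0,\Delta]$. Integrating against $\sin x$ yields
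\begin{equation}\label{BY}
1\le(1+\lambda)Y\le1+\frac{k\lambda J}{\lambda+k},\qquad
J:=\frac{(1-c)(\pi-\Delta)}{D}\Big(\frac1\Delta-\cot\Delta\Big).
\end{equation}
As $\lambda\downarrow0$, each upper estimate used for $T_o$ has relative error $O(\lambda)$. So $(1+\lambda)Y=1+\lambda J+O(\lambda^2)$. Since $N=1+\lambda/(2g)+O(\lambda^2)$, we obtain
\begin{equation}\label{R}
1-NY=(1-\R)\lambda+O(\lambda^2),\qquad \R:=\frac1{2g}+J .
\end{equation}
We call $\R$ the \emph{drift number}. By \eqref{sh1}, $\E_{\rm sh}'(0)=(1-X(0))(1-\R)$.

\paragraph{A test for stability.} We claim that
\begin{equation}\label{test}
\text{the bump is stable}\iff MX<1\ \text{ and }\ \E_{\rm sh}>0\ \text{ for all }\lambda>0 .
\end{equation}
Both $1-MX$ and $\E_{\rm sh}$ are continuous, and by \eqref{BX} and \eqref{BY} both tend to $1$ as $\lambda\to\infty$. So each is either positive on $(0,\infty)$ or has a zero there. At a zero of $1-MX$, the expansion $\xi_+=\xi_-=1$ solves \eqref{edge}, and the bump is unstable. If there is no such zero, then $X\le MX<1$, and the first equation in \eqref{edge} forces $\xi_+\xi_-<0$ for every nonzero solution. In that case the positive eigenvalues are exactly the positive zeros of $\E_{\rm sh}$. This proves \eqref{test}.

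\paragraph{Instability.} A narrow bump has $X(0)>1$ by \eqref{X0}, so it fails the test. If $\R>1$, then $NY>1$ for small $\lambda>0$. At such a $\lambda$, either $MX\ge1$, or $NX<1$ and \eqref{sh1} is negative. The test fails in both cases.

\paragraph{Stability.} Suppose that $\R\le1$ and that the bump satisfies the \emph{width condition}
\begin{equation}\label{W}
\kappa\le\frac{2c}{1+c}.\tag{W}
\end{equation}
Fix $\lambda>0$ and put $z=r/(\lambda+r)\in(0,1)$. From \eqref{M},
\[
N-1=\frac{\lambda z}{2g}=\frac d2(1-z),\qquad \frac{kM}{\lambda+k}=z .
\]
Multiplying \eqref{BY} by $N$ and using $N\le M$ gives
\begin{equation}\label{key}
N\le(1+\lambda)NY\le N+\lambda zJ=1+\lambda z\R\le1+\lambda z .
\end{equation}
In particular $N\le1+\lambda$. Also $M/N<2/(1+c)$, because $M<1/c$. Therefore
\[
MX\le\frac{\kappa M}{N}<\frac{4c}{(1+c)^2}<1 .
\]
Next, \eqref{key} gives $1-NY\ge\lambda(1-z)/(1+\lambda)$, and \eqref{BY} gives $1-Y\le\lambda/(1+\lambda)$. Insert both in \eqref{sh2} and use $X<\kappa\le2c/(1+c)$:
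\[
\E_{\rm sh}\ge\frac{\lambda(1-z)}{1+\lambda}\Big(1-X-\frac d2X\Big)
=\frac{\lambda(1-z)}{1+\lambda}\Big(1-\frac{1+c}{2c}X\Big)>0 .
\]
The bump passes the test. We have proved the following.

\begin{theorem}
Let $\beta,\gamma,\theta>0$ and $0<D<\infty$. Stability means the absence of positive real eigenvalues of \eqref{xi}--\eqref{Ld}.
\begin{enumerate}
\item Up to rotation, the bumps are given by \eqref{bump}. There are two, one or none according as $\theta<\theta_*$, $\theta=\theta_*$ or $\theta>\theta_*$.
\item A regular real $\lambda$, and in particular any $\lambda\ge0$, is an eigenvalue if and only if, for some $\sigma$, $\E_\sigma(\lambda)=0$ with a null vector of \eqref{edge} satisfying $\sigma_s\xi_s\ge0$. Zero is always an eigenvalue, and \eqref{test} decides the stability of every bump.
\item Narrow bumps are unstable, and so is every bump with $\R>1$. For a wide bump, zero is a multiple root of $\E_{\rm sh}$ if and only if $\R=1$.
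\item A bump satisfying \eqref{W} is stable if and only if $\R\le1$, that is, if and only if
\begin{equation}\label{Dc}
2\gamma\Delta>\pi\qquad\text{and}\qquad
D\ge D_c:=\frac{2\gamma(1-c)(\pi-\Delta)(1-\Delta\cot\Delta)}{2\gamma\Delta-\pi}.
\end{equation}
\end{enumerate}
\end{theorem}

Neither the bump nor \eqref{W} depends on $D$, so $D_c$ is an explicit threshold for the diffusion coefficient.

\paragraph{Strong replenishment always stabilizes.} Fix any $\beta>0$, $\theta\in(0,1)$ and $D_0>0$. (There are no bumps for $\theta\ge1$.) Choose $\Delta_1\in(\pi/4,\pi/2)$ with $\sin2\Delta_1>\theta$. As $\gamma\to\infty$, we have $c\to1$ uniformly for $\Delta\ge\Delta_1$. Eventually $\Theta(\Delta_1)>\theta$, so the wide bump exists and has $\Delta>\Delta_1$. For this bump, $\limsup\kappa\le\cot^2\Delta_1<1$ and $2c/(1+c)\to1$, while $\R\to0$ uniformly in $D\ge D_0$. Hence \emph{for all sufficiently large $\gamma$, the wide bump exists and is stable for every $D\ge D_0$.}

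\subsection{Limiting Cases}\label{limits}

The stability arguments used the gains only through continuity, the value $X(0)$, and \eqref{BX}--\eqref{R}. In each limit it is therefore enough to identify $X$ and $Y$.

\subsubsection{Strong diffusion limit $D\to\infty$}

The bumps are unchanged, and \eqref{Lc} is replaced by $\eta''=0$ together with conservation. Thus \eqref{split} holds with the responses \eqref{flat}, provided $\lambda\notin\{-1,-k,-r\}$ and $\pi+b\Delta\neq0$. The Evans function is \eqref{evans} with
\[
X=\frac{\cot^2\Delta}{1+\lambda}\Big(1+\frac{\beta b\tan\Delta}{(\lambda+k)(\pi+b\Delta)}\Big),\qquad Y=\frac1{1+\lambda}.
\]
These are the limits of the gains for finite $D$, and they satisfy \eqref{BX}--\eqref{R} with $J=0$. The theorem therefore holds for $D=\infty$, with \eqref{Dc} replaced by $2\gamma\Delta\ge\pi$.

\subsubsection{Zero diffusion limit $D=0$}

Following~\cite{PCAK}, take $q+a=1$ pointwise, so that $q_t=\gamma(1-q)^2-\beta p$. The bumps are given by \eqref{bump} with $g=\gamma$. Now $c$ does not depend on $\Delta$, so there are two bumps when $\theta<c$, and the wide one has $\Delta>\pi/4$.

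The linearized resource equation is $(\lambda+2\gamma(1-Q))\varphi=-\beta\rho$. The coefficient $2\gamma(1-Q)$ jumps at the edges. The spectral problem of~\cite{PCAK} assigns it the mean value $k=\gamma(1-c)$ there, and we keep this convention. For $\lambda\notin\{0,-1,-k,-r,-k-r\}$, the measures $\varphi$ and $\rho$ are concentrated at the edges, and \eqref{M} is unchanged. So \eqref{edge}--\eqref{evans} hold with $T_e=T_o=0$, and Section~\ref{boundary} applies with
\[
\kappa=\cot^2\Delta,\qquad J=0,\qquad \R=\frac1{2\gamma}.
\]
Narrow bumps are unstable, and every bump is unstable if $\gamma<1/2$. \emph{A bump satisfying \eqref{W} is stable if and only if $\gamma\ge1/2$}, where equality is the marginal case of a multiple root at zero.

Explicitly, the contraction eigenvalue is $\kappa-1$, and
\begin{align*}
1-MX&=\frac{\lambda^2+[1-\kappa+d(\gamma-\kappa)]\lambda+d\gamma(1-\kappa)}{(1+\lambda)(\lambda+r)},\\
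\E_{\rm sh}&=\lambda\,\frac{\lambda^2+\big[1-\kappa+d\big(\gamma-\frac{1+\kappa}2\big)\big]\lambda+d\big(\gamma-\frac12\big)(1-\kappa)}{(1+\lambda)^2(\lambda+r)}.
\end{align*}
If $\gamma\ge1$ and $\kappa<1$, all the coefficients are positive. So for $\gamma\ge1$ every wide bump is stable, whether or not \eqref{W} holds.

\paragraph{The width condition cannot be omitted.} In~\cite{PCAK}, the criterion $\gamma>1/2$ is obtained for the parameter ranges considered there and is then stated for all wide bumps. The unrestricted statement is false. Take
\[
\gamma=0.51,\qquad \beta=4.131,\qquad \theta=\sqrt3/20 .
\]
The wide bump has $c=1/10$, $\Delta=\pi/3$, $d=9$ and $\kappa=1/3$. At $\lambda=1/3$, the quadratic in $\E_{\rm sh}$ equals $-23/300$. The bump is unstable by \eqref{test}.

The example carries over to positive diffusion. With $\gamma=1.53$, the same $c$, $\Delta$ and $g$ solve \eqref{bump}, and the bump is wide by \eqref{slope}. At $D=\infty$ and $\lambda=1/3$, the values of $Y$ and $N$ are as before, with $NY<1$, while $X$ is larger. So \eqref{sh2} is still negative. By continuity, this bump is unstable for all large $D$, although $\R\to1/1.02<1$.

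\section{Parameter dependence and mechanistic interpretation}

\subsection{An explicit range where the boundary is exact}

Suppose that $\theta\le0.1$ and $\beta\le\gamma$. For $\Delta\ge1.35$, equation \eqref{bump} gives $(1-c)^2/c\le\pi/1.35<2.4$, so $c>0.24$. Then $\Theta(1.35)>0.24\sin2.7>0.1$. The wide bump therefore exists and has $\Delta>1.35$ and $c>0.24$. Since $\kappa$ is nonincreasing in each of $\Delta$ and $c$,
\[
\kappa<0.32<0.38<\frac{2c}{1+c}.
\]
These estimates also hold when $D=0$. Hence \emph{for $\theta\le0.1$, $\beta\le\gamma$ and $0\le D\le\infty$, the wide bump is stable if and only if $\R\le1$.}

In this range we can also prove the trends observed numerically in~\cite{PCAK}. For fixed $\theta$ and $0<D<\infty$,
\[
\R=\frac{\pi}{2\gamma\Delta}+\frac{F(\Delta)}{D},\qquad
F(\Delta)=\Big(1-\frac{\theta}{\sin2\Delta}\Big)(\pi-\Delta)\Big(\frac1\Delta-\cot\Delta\Big).
\]
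When $1.35<\Delta<\pi/2$ and $c=\theta/\sin2\Delta\in(0.24,1)$,
\[
\frac{F'}{F}<\frac{2c\cot2\Delta}{1-c}+\frac{\csc^2\Delta-\Delta^{-2}}{\Delta^{-1}-\cot\Delta}<-1.3+\frac{0.65}{0.5}=0 .
\]
Raising $\beta/\gamma$ lowers $\Theta$ pointwise, and so lowers the half-width of the wide bump. Throughout this range, then, $\R$ increases with $\beta$ and decreases with $\gamma$ and with $D$.

\subsection{Comparison with published simulations}

Figure~4 of~\cite{PCAK} uses $(\beta,\gamma,\theta)=(0.06,2,0.1)$. It shows that raising $D$ from $0.05$ to $0.7$ stabilizes the bump. For these parameters \eqref{bump} gives $\Delta\approx1.506$ and $c\approx0.779$. Then \eqref{Dc} gives $D_c\approx0.45$, which lies between the two simulated values.

\subsection{Mechanistic interpretation}

The two terms of $\R$ quantify the two-stage mechanism proposed in~\cite{PCAK}. The term $1/(2g)$ comes from the factor $M$. An advancing edge recruits synapses that are not yet depleted, and they pull the bump onward. The term $J$ comes from $\eta_o$. A slowly moving bump hands resource to the astrocytes at its front and withdraws it at its back. This sets up a nearly linear profile across the bump, with slope proportional to $1/D$, which favors the synapses in front. Diffusion flattens the profile but leaves the first term untouched. Since $\Delta<\pi/2$, no positive diffusion coefficient gives a stable bump when $\gamma\le1$.

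\section{Discussion}

Writing the spectral problem in terms of synaptic output separates the nonsmooth behavior of the edges from astrocytic transport. The edges contribute the factor $M$, and everything else is contained in the gains $X$ and $Y$. The four sign patterns and both diffusion limits are instances of \eqref{evans}. For wide bumps, the double-root condition that was evaluated numerically in~\cite{PCAK} is the equation $\R=1$. The formula also shows how singular the limit $D\to0$ is. Every bump is unstable for small positive $D$, because $J\to\infty$, although the problem with $D=0$ has stable bumps.

The results share the scope of the linearization in~\cite{PCAK}. They concern real modes, and do not address oscillatory perturbations or nonlinear stability. For a wide bump with $\R\le1$ that violates \eqref{W}, the test \eqref{test} remains exact, but we have not reduced it to a closed-form inequality for general $D$. The step \eqref{M} does not depend on the form of the coupling kernel, so the same approach may be useful for other even kernels.

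\appendix
\section{Correspondence with the original formulas}\label{app}

Our $c$ and $\xi_s$ are $c_0$ and $\mu\psi(s\Delta)$ in~\cite{PCAK}. Substituting \eqref{Ld} into \eqref{La}--\eqref{Lc} gives equations (12), (14) and (15) of that paper. Its determinant (18) expresses the system \eqref{edge} in terms of the Fourier coefficients of $\psi$, and equals $(1+\lambda)^2\E_\sigma$. Two misprints matter for the comparison. The term $2\pi\gamma\Delta$ in its formula (3) should be $2\gamma\Delta$, and the second column of its matrix $\mathbf B$ should contain $Q_+g_+-Q_-g_-$. For $D=0$, the two quadratics in Section~\ref{limits} are its expansion and translation polynomials.

\end{document}
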